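# CRAMÉR-TYPE LARGE DEVIATIONS FOR RANDOMIZED SYSTEMATIC SAMPLES WITH UNEQUAL PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Relative error bounds are proved for the normal approximation to the Horvitz–Thompson estimator, and to a Studentized version of it, under randomized systematic sampling. The inclusion probabilities and their complements are assumed to lie within a fixed factor of their averages. The sampling fraction is unrestricted. The bounds involve the largest standardized population value, logarithmic factors and an explicit arithmetic index of the design. For arbitrary size measures with bounded ratios, the index is $O(N^\varepsilon)$ for almost all sample sizes. For the standardized estimator, the dependence on the index is optimal up to logarithms.

**1. Introduction and results.** Let $\{a\}_N=\{a_1,\dots,a_N\}$ be a nonconstant finite population, and let $p_1,\dots,p_N\in(0,1)$ have integer sum $n$. List the units in a uniformly random order $k_1,\dots,k_N$, take an independent $U$ uniform on $[0,1)$, and put
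$$C_j=U+p_{k_1}+\dots+p_{k_j},\qquad 0\le j\le N.$$
Unit $k_j$ is selected if $(C_{j-1},C_j]$ contains an integer. This is randomized systematic sampling [3, 6, 11], a standard way of drawing $n$ units with probabilities proportional to size. The indicator $I_k$ that unit $k$ is selected has mean $p_k$. Write
$$S_n=\sum a_kI_k,\qquad \mu=\frac1n\sum p_ka_k,\qquad p=\frac nN,\qquad q=1-p,\qquad \omega_N^2=Npq.$$
If $a_k=y_k/p_k$, then $S_n$ is the Horvitz–Thompson estimator of $\sum y_k$.

When all $p_k$ equal $p$, the design is simple random sampling. For that case Robinson [14] obtained large deviation results. Hu, Robinson and Wang [8] then bounded the relative error of the normal approximation uniformly in $p$, for both the mean and the Student statistic; see also [9]. With unequal probabilities, normal approximation is classical for rejective sampling and for designs close to it [1, 5]. The published work that we know on randomized systematic sampling concerns inclusion probabilities and variances. It includes Hartley and Rao [6] and, more recently, [10, 15, 16]. We know of no published bound on the error of the normal approximation for this design, absolute or relative.

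We give such bounds here. The new difficulty is that the sample is determined by a walk on the circle, $C_j$ modulo one, which need not mix. The accuracy of the normal approximation really does depend on the arithmetic of the $p_k$. Nevertheless, for any size measures with bounded ratios, the rate $\omega_N^{-1}$ of simple random sampling is attained within a factor $N^\varepsilon$ for almost all sample sizes.

We assume throughout that, for some $\kappa\ge1$,
$$\kappa^{-1}\le p_k/p\le\kappa,\qquad \kappa^{-1}\le(1-p_k)/q\le\kappa,\qquad 1\le k\le N.\tag{1.1}$$
Let $\bar a=N^{-1}\sum a_k$, $\sigma^2=N^{-1}\sum(a_k-\bar a)^2$ and $b=\max_k|a_k-\bar a|/\sigma$. With $e(x)=e^{2\pi ix}$, define for integers $m$
$$w_{km}=1-e(mp_k),\qquad R_m=\sum w_{km},\qquad u_{km}=Nw_{km}/R_m,$$
$$\rho_m=\frac1N\sum a_ku_{km},\qquad \lambda_m=\frac1N\sum|u_{km}|^2+\max_k|u_{km}|.$$
We have $R_m=0$ only when all $mp_k$ are integers. Such $m$ are omitted from sums, and for them $\lambda_m=0$. The normalizing constant $B$ is given by
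$$B^2=\sum_{m=1}^\infty\frac1{2\pi^2m^2}\sum_k|a_k-\rho_m|^2|w_{km}|^2.\tag{1.2}$$
The *index* of the design is
$$\Lambda=\min_{1\le M\le N}\Big\{\frac NM+\frac1M\sum_{m=1}^M\lambda_m+\Big(\sum_{m=1}^M\frac{\lambda_m}m\Big)^{1/2}\Big\}.\tag{1.3}$$
It depends only on the $p_k$. From now on $M$ is the least minimizer in (1.3), and
$$\ell=\log(4N),\qquad \Delta=\ell^5\,b\,\Lambda/\omega_N.$$

THEOREM 1.1. *Under (1.1) there is a constant $A$, depending only on $\kappa$, such that*
$$\exp\{-A(1+x)^3\Delta\}\le\frac{P(S_n-n\mu\ge xB)}{1-\Phi(x)}\le\exp\{A(1+x)^3\Delta\}\tag{1.4}$$
*whenever $x\ge0$ and $(1+x)\Delta\le1/A$.*

Inference requires an estimate of $B$. Put $\bar X=S_n/n$ and $\hat G_m=\sum I_k(a_k-\bar X)w_{km}/p_k$, and define
$$\hat B^2=\sum I_k(1-p_k)(a_k-\bar X)^2-\sum_{m=1}^M\frac1{\pi^2m^2}\operatorname{Re}\frac{\hat G_m^2}{R_m},\qquad t_n=\frac{S_n-n\mu}{\hat B},$$
with $t_n=0$ if $\hat B^2\le0$. No joint inclusion probabilities are needed. For equal probabilities, $B=\sigma\omega_N$ and $t_n$ is $\sqrt{n/(n-1)}$ times the Student statistic of [8].

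THEOREM 1.2. *Theorem 1.1 remains true with $P(t_n\ge x)$ in place of $P(S_n-n\mu\ge xB)$.*

The next result removes the index. It needs no smoothness or lattice condition on the size measures.

THEOREM 1.3. *Let $s_1,\dots,s_N\in[\kappa^{-1},\kappa]$ be any real numbers with mean one, let $p_k=ns_k/N$, and let $0<\varepsilon<1/4$. There are a constant $A=A(\kappa,\varepsilon)$ and a set $\mathcal N$ of integers, with at most $A\nu N^{-\varepsilon}$ members in $[1,\nu]$ for every $\nu\ge1$, having the following property. If $n\notin\mathcal N$ and (1.1) holds, then $\Lambda\le AN^{3\varepsilon/2}$ and, for every population $\{a\}_N$,*
$$\Big|\log\frac{P(S_n-n\mu\ge xB)}{1-\Phi(x)}\Big|+\Big|\log\frac{P(t_n\ge x)}{1-\Phi(x)}\Big|\le A(1+x)^3\,\frac{bN^{2\varepsilon}}{\omega_N}$$
*for $x\ge0$ with $1+x\le\omega_N/(AbN^{2\varepsilon})$.*

Exceptional sample sizes do occur, even when the probabilities are nearly equal.

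THEOREM 1.4. *Let $N$ be even and $D$ odd, with $3\le D\le N$. Give half of the units $p_k=(D+1)/(2D)$ and $a_k=-1$, and the others $p_k=(D-1)/(2D)$ and $a_k=1$. Then (1.1) holds with $\kappa=3/2$, and*
$$b=1,\qquad B^2=N(1-D^{-2})/3,\qquad \Lambda\le AD\sqrt\ell.$$
*If $D\ge A$ and $0\le x\le c\sqrt N/D$, then*
$$\frac{P(S_n-n\mu\ge xB)}{1-\Phi(x)}\le AN^2\exp\{-cx^3D/\sqrt N\}.\tag{1.5}$$
*Here $A$ and $c$ are positive absolute constants.*

Take $D\asymp N^\theta$ with $0<\theta<1/2$. The ratio in (1.5) tends to one for $0\le x\le N^{(1-2\theta)/6}/\log^2N$, by Theorem 1.1. It tends to zero at $x=N^{(1-2\theta)/6}\log N$, by Theorem 1.4. Thus every exponent in $(0,1/6)$ occurs for the zone of normal approximation, and in these examples (1.4) identifies it.

REMARK 1.1. Lower tails are covered by changing the sign of $\{a\}_N$. Hence both statistics satisfy a Berry–Esseen bound of order $\Delta$. Proposition 2.1 below also gives $\operatorname{var}(S_n)=B^2\{1+O(\Delta)\}$ for small $\Delta$.

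REMARK 1.2. If $\lambda_1,\dots,\lambda_N$ are bounded, then $\Lambda=O(\sqrt\ell)$. This holds for *every* $n$ satisfying (1.1) in the following cases.

(i) The probabilities are equal. Then $\lambda_m\le2$.

(ii) The sizes satisfy $|N^{-1}\sum e(ts_k)|\le1-\theta$ for $1/(4\kappa)\le t\le N$, with $\theta>0$ fixed. This follows from (2.1) and (2.2) below.

(iii) The $p_k$ are proportional to integers $x_k\in[1,K]$, and the values having relative frequency at least $\theta$ have greatest common divisor one, with $K$ and $\theta$ fixed. Here $w_{km}=1-e(tx_k)$ for some $|t|\le1/2$. If $|t|\le1/(4K)$, then $|w_{km}|\le2\pi K|t|$ and $|\operatorname{Im}R_m|\ge4N|t|$. Otherwise $\operatorname{Re}R_m\ge c(K,\theta)N$.

REMARK 1.3. Hájek's variance formula for rejective sampling [5], $\min_z\sum p_k(1-p_k)(a_k-z)^2$, cannot replace $B^2$. In Theorem 1.4 it equals $3B^2/4$, already for $D=3$.

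REMARK 1.4. For equal probabilities the bounds of [8] are sharper than ours. They contain no logarithms and have a third moment in place of $b$. We do not obtain these refinements, and we have not optimized the power of $\ell$.

Section 2 derives the theorems from three propositions, which are proved in Sections 3–5. Below, $A$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line. An unmarked $\sum$ runs over $1\le k\le N$, and $\sum_j$ runs over $0\le j<N$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. For a vector $f=(f_k)$, we write $\langle f\rangle=N^{-1}\sum f_k$, $|f|_2=\langle|f|^2\rangle^{1/2}$ and $|f|_\infty=\max|f_k|$. Finally, $w_m=(w_{km})_k$, $u_m=(u_{km})_k$ and $\gamma_m=|R_m|/N$.

**2. Proofs of theorems.** Except in the proof of Theorem 1.4, we normalize so that $\mu=0$ and $\sigma=1$. Then $|a|_2\le A$ and $|a|_\infty\le2b$. Since $|w_{km}|^2=2\operatorname{Re}w_{km}$, and by (1.1),
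$$|w_m|_2^2\le2\gamma_m,\qquad \lambda_m\le4/\gamma_m,\qquad |w_m|_\infty\le A\min(1,|m|pq).\tag{2.1}$$
Taking imaginary parts gives
$$\gamma_m\ge4mp\quad\text{and}\quad\lambda_m\le A\qquad\text{for }1\le m\le1/(4\kappa p).\tag{2.2}$$
With $\{\cdot\}$ denoting the fractional part, the selection rule reads
$$I_{k_{j+1}}-p_{k_{j+1}}=\{C_j\}-\{C_{j+1}\}.\tag{2.3}$$

Put $W=S_n/B$ and $\delta=\ell^3b\Lambda/\omega_N=\Delta/\ell^2$, so that $\delta\ge N^{-1/2}$. In the three propositions we assume that $\delta$ is below a small constant depending on $\kappa$. In particular, $\omega_N$ is large.

PROPOSITION 2.1. *We have $c\omega_N\le B\le A\omega_N$. There is a sum $W^*=\sum_jd_j$ of martingale differences with $|d_j|\le A\delta$ such that, if $V$ is the sum of their conditional variances, then*
$$\|W-W^*\|_r\le Ar\delta,\qquad\|V-1\|_r\le A(\sqrt r\,\delta+r\delta^2),\qquad r\ge2.$$

PROPOSITION 2.2. *There is an event $\mathcal E$ with $P(\mathcal E)\le Ae^{-c/\delta^2}$ such that, for real $|y|,|t|\le1/\delta$,*
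$$|Ee^{(y+it)W}|\le e^{-ct^2}Ee^{yW}+E(e^{yW};\mathcal E).$$

PROPOSITION 2.3. *For $\ell\le r\le\delta^{-2}$, we have $\|\hat B^2/B^2-1\|_r\le A\sqrt r\,\delta$.*

PROOF OF THEOREM 1.1. Let $y=\max(x,1)$ and $T=A_1\sqrt\ell$, where $A_1$ is a large constant. Let $c_0$ be a small constant, chosen after $A_1$.

*Case 1: $y^3\Delta\le c_0$.* Take the conjugate exponents $r=1+y^2$ and $r'=1+y^{-2}$. For complex $z$ with $y\le|z|\le4y+T$, the number $|z|^3\delta$ is small. Let $Z(z)$ be the product of the variables $e^{zd_j}$, each divided by its conditional mean. Then $EZ(z)=1$, and Taylor expansion gives
$$Z(z)=e^{zW-z^2/2-\Omega(z)},\qquad|\Omega(z)|\le|z||W-W^*|+A|z|^2|V-1|+A|z|^3\delta.$$
By Proposition 2.1, $\|\Omega(z)\|_{sr}\le As|z|^3\delta$ for $s=1,2,\dots$. Summing the exponential series yields
$$\|e^{|\Omega(z)|}-1\|_r\le A|z|^3\delta.\tag{2.4}$$
With $z_0=r'^2y$, we have $e^{r'yW}=\{Z(z_0)e^{z_0^2/2+\Omega(z_0)}\}^{1/r'}$. Hölder's inequality and (2.4) therefore give
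$$\|e^{yW}\|_{r'}\le Ae^{r'^2y^2/2}\le Ae^{y^2/2}.$$
Hence, for $z=y+it$ with $|t|\le T$,
$$|Ee^{zW}-e^{z^2/2}|=|Ee^{zW}(1-e^{-\Omega(z)})|\le A|z|^3\delta e^{y^2/2}.\tag{2.5}$$
For $T\le|t|\le1/\delta$, Proposition 2.2 and the bound $r\delta^2\le2c_0^2\ell^{-4}$ give
$$|Ee^{zW}|\le Ae^{y^2/2}\{e^{-ct^2}+P(\mathcal E)^{1/r}\}\le AN^{-2}e^{y^2/2}.\tag{2.6}$$

Let $\zeta$ be an independent standard normal variable and let $\tau=2\sqrt\ell\,\delta$. By Laplace inversion along $z=y+it$,
$$P(W+\tau\zeta\ge x')-\Big\{1-\Phi\Big(\frac{x'}{\sqrt{1+\tau^2}}\Big)\Big\}=\frac1{2\pi}\int(Ee^{zW}-e^{z^2/2})e^{\tau^2z^2/2-zx'}\frac{dt}z.$$
Use (2.5) and (2.6) for $|t|\le1/\delta$, and the factor $e^{-\tau^2t^2/2}$ for $|t|>1/\delta$. If $|x'-x|\le1/y$, the right side has modulus at most
$$Ae^{-x^2/2}(\ell^{3/2}y^2\delta+\ell N^{-2})\le Ay^3\Delta\{1-\Phi(x)\}.$$
Take $x'=x\pm h$ with $h=\tau(x+2\sqrt\ell)$. Then $hy\le Ay^2\Delta$ and $P(\tau|\zeta|>h)\le2N^{-2}e^{-x^2/2}$. So the ratio in (1.4) is $1+O(y^3\Delta)$, which proves (1.4) when $c_0$ is small.

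*Case 2: $y^3\Delta>c_0$.* Since $(1+x)\Delta$ is small, $x$ is large. We use the following consequence of Theorems 2.1 and 2.2 of [2]. Suppose that a martingale sum $X$ has differences bounded by $\epsilon$, and that the sum of its conditional variances is almost surely within $\eta$ of one. If $x\ge0$, and $(1+x)\epsilon$ and $\eta$ are below an absolute constant, then
$$\Big|\log\frac{P(X>x)}{1-\Phi(x)}\Big|\le A\{x^3\epsilon+x^2\eta+(1+x)(\epsilon|\log\epsilon|+\sqrt\eta)\}.\tag{2.7}$$
Proposition 2.1 with $r=2x^2$ shows that, outside an event of probability at most $2e^{-2x^2}$,
$$|W-W^*|\le Ax^2\delta,\qquad|V-1|\le\eta:=Ax\delta.$$
Stop $W^*$ just before its accumulated conditional variance exceeds $1+\eta$. Then append independent symmetric steps $\pm\delta$ as long as that variance is below $1-\eta$. The resulting sum $X$ satisfies (2.7) with $\epsilon=A\delta$, and $X=W^*$ when $|V-1|\le\eta$.

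Apply (2.7) at $x\pm Ax^2\delta$. Its right side is at most $Ax^3\Delta$, because $x^3\Delta>c_0$. Since $x$ is large and $x\Delta$ is small, the exceptional probability changes the resulting bounds by at most a factor of two. This factor is also $\exp\{O(x^3\Delta)\}$. □

PROOF OF THEOREM 1.2. Apply Proposition 2.3 with $r=2x^2+2\ell$. Outside an event of probability at most $e^{-r}\le N^{-2}e^{-2x^2}$, we have $\hat B^2>0$ and $|\hat B/B-1|\le\eta:=A(1+x)\Delta$. Thus
$$P\{W\ge x(1+\eta)\}-e^{-r}\le P(t_n\ge x)\le P\{W\ge x(1-\eta)\}+e^{-r}.$$
By Theorem 1.1, both outer probabilities are $\{1-\Phi(x)\}\exp\{O((1+x)^3\Delta)\}$. They are at least $ce^{-x^2}$ when $(1+x)\Delta$ is small, so $e^{-r}$ contributes a relative error $O(N^{-2})$. □

PROOF OF THEOREM 1.3. Constants here may also depend on $\varepsilon$. Put $\phi(z)=N^{-1}\sum e(zs_k)$, so that $\gamma_m=|1-\phi(mn/N)|$. We first show that, for every real $t_0$ and every $\eta>0$,
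$$\operatorname{meas}\{t\in[t_0,t_0+1]:|1-\phi(t)|\le\eta\}\le A\eta.\tag{2.8}$$
The argument is the classical one for Kolmogorov's weak type inequality. The function $F=\eta/(\eta+1-\phi)$ is bounded and analytic in the closed upper half-plane, and $\operatorname{Re}F\ge0$ there. On the set in (2.8), $\operatorname{Re}F\ge1/4$. Poisson's formula gives
$$\frac1\pi\int\frac{\operatorname{Re}F(t)}{1+(t-t_0)^2}\,dt=\operatorname{Re}F(t_0+i)\le\frac\eta{1-e^{-2\pi/\kappa}},$$
and (2.8) follows.

We have $|\phi'|\le2\pi$ on the real line. So for $\eta\ge1/N$, (2.8) shows that at most $A(Y+N)\eta$ integers $h\in[1,Y]$ satisfy $|1-\phi(h/N)|\le\eta$. With $g(h)=\min\{N,|1-\phi(h/N)|^{-1}\}$, it follows that
$$\sum_{1\le h\le Y}g(h)\le A(Y+N)\ell.\tag{2.9}$$
For $1\le n<N$, define
$$H_n=\sum_{N/(4\kappa n)<m\le N}g(mn)/m.$$
Consider the terms with $\nu\le n<2\nu$ and $K\le m<2K$. Their products $mn$ are at most $4K\nu$, and if there is any such term, then $4K\nu\ge N/(4\kappa)$. An integer up to $N^2$ has at most $AN^{\varepsilon/4}$ divisors. By (2.9), these terms have sum at most $A\nu\ell N^{\varepsilon/4}$. Summing over dyadic ranges of $m$ and $n$ gives
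$$\sum_{n\le\nu}H_n\le A\nu N^{\varepsilon/2}.$$
Hence $\mathcal N=\{n:H_n\ge T\}$, with $T=N^{3\varepsilon/2}$, has the stated size.

Let $n\notin\mathcal N$ and $M'=\lfloor N/T\rfloor$. No term of $H_n$ with $m\le M'$ has $g(mn)=N$, since that term alone would be at least $T$. So (2.1) and (2.2) give
$$\sum_{m\le M'}\lambda_m/m\le A\ell+4T.$$
Using $M'$ in (1.3), we find $\Lambda\le AT$. Thus $\Delta\le AbN^{2\varepsilon}/\omega_N$, and Theorems 1.1 and 1.2 apply. □

PROOF OF THEOREM 1.4. Put $\theta=(D+1)/(2D)$. If $D\nmid m$, then
$$|w_{km}|=2|\sin\pi m\theta|,\qquad|u_{km}|=1/|\sin\pi m\theta|,\qquad\rho_m=i\cot\pi m\theta.$$
Thus $|a_k-\rho_m|^2|w_{km}|^2=4$, which gives the value of $B^2$. The sum of $\lambda_m$ over a period of length $D$ is $O(D^2)$. Using $N$ as the cutoff in (1.3) gives $\Lambda\le AD\sqrt\ell$.

Replacing $U$ by $\lfloor DU\rfloor/D$ does not change the sample, so we work on $D^{-1}\mathbb Z/\mathbb Z$. Let $\hat g(0)$ denote the mean of a function $g$ on this group, and let $\psi(x)=\{x\}-(D-1)/(2D)$. The steps of the walk are $C_{j+1}-C_j=\epsilon_j\theta$. The $\epsilon_j$ are independent symmetric signs conditioned to have sum zero, an event of probability at least $1/(N+1)$.

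For a function $g$, define $g^\sharp$ by $g^\sharp(0)=0$ and
$$g^\sharp(x)-g^\sharp(x+\theta)=g(x)+g(x+\theta)-2\hat g(0).$$
Then $\max|g^\sharp|\le4D\max|g|$. The walk crosses each edge $\{x,x+\theta\}$ equally often in the two directions. Pairing these crossings, and using (2.3), we get
$$\sum_jg(C_j)=N\hat g(0)+\sum_j\epsilon_jg^\sharp(C_j),\qquad S_n-n\mu=-2\sum_j\epsilon_j\psi(C_j).\tag{2.10}$$

Let $f=(\psi^2)^\sharp$, let $\chi$ be the mean of $\psi f$, and let $\mathcal B_s$ be the periodic Bernoulli functions. Since $2\theta\equiv1/D$,
$$f(x)-f(x+1/D)=2\mathcal B_2(x)+2\mathcal B_2(x+1/2)+O(1/D)=\mathcal B_2(2x)+O(1/D).$$
Hence $f(x)=-D\mathcal B_3(2x)/6+O(1)$. As $\int_0^1\mathcal B_1(x)\mathcal B_3(2x)\,dx=-1/240$, we obtain $\chi=D/1440+O(1)$.

For $0\le t\le1/D$, put $h=-2t\psi+2t^2f-4t^3(\psi f)^\sharp$. Then
$$h^2/2=2t^2\psi^2-4t^3\psi f+O(t^4D^2).$$
The mean of $4\psi^2$ is $B^2/N$, so (2.10) gives
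$$\sum_j\{\epsilon_jh(C_j)-h(C_j)^2/2\}=t(S_n-n\mu)-t^2B^2/2+4Nt^3\chi+O(Nt^4D^2).$$
For unconditioned signs, the exponential of the left side has mean at most one. Therefore, when $D$ is large and $tD$ is small,
$$Ee^{t(S_n-n\mu)}\le(N+1)\exp\{t^2B^2/2-cNt^3D\}.$$
Markov's inequality with $t=x/B$ proves (1.5). □

**3. Proof of Proposition 2.1.** Section 3.1 gives moment bounds for sums along the walk, and Section 3.2 constructs the martingale. Correcting the summands by a telescoping term is the method of Gordin and Lifšic [4]. Here we must also deal with steps drawn without replacement and keep all bounds uniform in $p$.

3.1. *Preliminary.* Replacing $(p_k,U,a_k)$ by $(1-p_k,1-U,-a_k)$ almost surely changes $I_k$ into $1-I_k$. It preserves $\sum a_k(I_k-p_k)$, $B$, $\Lambda$, $b$, $\omega_N$ and the norms of $a$. In Sections 3 and 4 we may therefore assume $p\le1/2$, so that $n\asymp\omega_N^2$. In these two sections $W$ means $B^{-1}\sum a_k(I_k-p_k)$.

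We choose a group $\mathbb G$, a set of frequencies $\mathcal M$ and a function $\psi_0$ according to two cases. In both, $\psi(x)$ is $\{x\}$ minus its mean over $\mathbb G$.

(a) Suppose $R_m\ne0$ for $1\le m\le M$. Take $\mathbb G=\mathbb R/\mathbb Z$ and $\mathcal M=\{m:0<|m|\le M\}$. Let $\psi_0$ be the Fourier partial sum of $\psi$ over $|m|\le M/2$.

(b) Otherwise the $p_k$ have a least common denominator $D\le M$. Replace $U$ by $\lfloor DU\rfloor/D$, which leaves the sample unchanged. Take $\mathbb G=D^{-1}\mathbb Z/\mathbb Z$ and $\psi_0=\psi$. Let $\mathcal M$ consist of the nonzero integers in $(-D/2,D/2]$, with frequencies added modulo $D$. Here $|\hat\psi_0(m)|=1/|2D\sin(\pi m/D)|$.

In both cases $R_m\ne0$ and $|\hat\psi_0(m)|\le1/|m|$ on $\mathcal M$. Modulo one, each $C_j$ is uniform on $\mathbb G$ and independent of the ordering. Also $C_N\equiv C_0$, so the law of the process is invariant under cyclic shifts of $j$. Put $\alpha_m=\min(p,1/|m|)$.

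Let $\mathcal F_j$ be generated by $U,k_1,\dots,k_j$. Let $\langle f\rangle_j$ be the average of $f_k$ over the remaining units $k_{j+1},\dots,k_N$. For an array $f=(f_k(x))$ of functions on $\mathbb G$, put
$$S(f)=\sum_jf_{k_{j+1}}(C_j),\qquad Q(f)=\sum_j|f(C_j)|_2^2,\qquad|f|_\infty=\sup_{k,x}|f_k(x)|.$$

We use three standard inequalities. First, by Theorem 4.1 of [13], martingale differences $d_j$ whose conditional variances have sum $V$ satisfy
$$\Big\|\sum_jd_j\Big\|_r\le A\big(\sqrt r\,\|V^{1/2}\|_r+r\|\max_j|d_j|\|_r\big),\qquad r\ge2.\tag{3.1}$$
Second, Theorem 4 of [7] says that a continuous convex function of a sample sum has no larger mean without replacement than with replacement. Together with (3.1), it gives, for a fixed vector $f$ and $N-j\ge K$,
$$\|\langle f\rangle_j-\langle f\rangle\|_r\le A\Big(\sqrt{\frac rK}\,|f|_2+\frac rK|f|_\infty\Big),\qquad\|\langle|f|^2\rangle_j\|_r\le A\Big(|f|_2^2+\frac rK|f|_\infty^2\Big).\tag{3.2}$$
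Third, we use the large sieve [12]. If $g$ is a trigonometric polynomial of degree at most $K$, and the points $x_s$ are $\eta$-separated modulo one, then
$$\sum_s|g(x_s)|^2\le(2K+1+\eta^{-1})\sum_m|\hat g(m)|^2.\tag{3.3}$$

In the following lemmas, $r\ge\ell$.

LEMMA 3.1. *If $\langle f(x)\rangle=0$ for every $x$, then*
$$\|S(f)\|_r\le A\{(r\|Q(f)\|_r)^{1/2}+r|f|_\infty\}.$$

PROOF. By cyclic invariance, it suffices to bound a sum over an initial range of $j$ on which $N-j\ge N/2$. On this range the conditional variances have sum at most $2Q(f)$. So (3.1) handles the martingale part.

The conditional means are $\langle f(C_j)\rangle_j$. Put
$$\beta(x)=\sqrt{r/N}\,|f(x)|_2+r|f|_\infty/N,\qquad Y=\max_{j\le N/2}|\langle f(C_j)\rangle_j|/\beta(C_j).$$
Each $C_j$ is independent of the ordering, so (3.2) gives $\|Y\|_{2r}\le AN^{1/(2r)}\le A$. By the Cauchy–Schwarz inequality, the sum of the conditional means has modulus at most $Y\{(rQ(f))^{1/2}+r|f|_\infty\}$. Hölder's inequality completes the proof. □

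LEMMA 3.2. *If $g$ has its frequencies in $\mathcal M$, then*
$$\sum_j|g(C_j)|^2\le An\ell\sum_m|\hat g(m)|^2/\alpha_m.\tag{3.4}$$
*If in addition $|\hat g(m)|\le\alpha_m$, then*
$$\Big\|\sum_jg(C_j)\Big\|_r\le A(\sqrt{rn\ell}\,\Lambda+r\Lambda^2).\tag{3.5}$$

PROOF. Divide $[C_0,C_0+n)$ into $2n$ intervals of length $1/2$. The points $C_j$ in any one of them are $(p/\kappa)$-separated modulo one. Split $g$ into $O(\ell)$ dyadic frequency blocks and apply (3.3) to each block. This proves (3.4).

Next, $\sum_jw_{k_{j+1}m}e(mC_j)$ telescopes to zero. Hence
$$\sum_jg(C_j)=S(f),\qquad f_k(x)=\sum_{m\in\mathcal M}\hat g(m)(1-u_{km})e(mx).\tag{3.6}$$
Here $\langle f(x)\rangle=0$, $|1-u_m|_2^2\le\lambda_m$ and $|1-u_m|_\infty\le\lambda_m$. So $|f|_\infty\le2\Lambda^2$, and (3.4) gives $Q(f)\le An\ell\Lambda^2$. Now apply Lemma 3.1. □

LEMMA 3.3. *For every $y\in\mathbb G$,*
$$\Big\|\sum_j|\psi-\psi_0|(C_j-y)\Big\|_r\le Ar\ell\Lambda.$$

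PROOF. Only case (a) needs proof. Let $H$ be the $L^r$ norm of the number of $j<N$ with $C_j$ in a given arc of length $1/M$. It is finite and does not depend on the arc. The normalized Fejér kernel
$$g(x)=M^{-1}\sum_{|m|<M}(1-|m|/M)e(mx),$$
including its constant term $1/M$, is nonnegative and is at least $4/\pi^2$ for $|x|\le1/(2M)$. Applying (3.6) to $g-1/M$ gives $\sum_jg(C_j)=N/M+S(f)$, where
$$|f|_\infty\le2\Lambda,\qquad\sum_m|\hat f(m)|_2^2\le2\Lambda/M.$$
Partition the circle into $M$ equal arcs. Any choice of one point from each arc splits into at most three $(1/M)$-separated sets. By (3.3), the suprema of $|f(x)|_2^2$ over the arcs therefore have sum at most $A\Lambda$. Thus $\|Q(f)\|_r\le A\Lambda H$, and Lemma 3.1 yields
$$H\le A\{\Lambda+(r\Lambda H)^{1/2}+r\Lambda\}.$$
It follows that $H\le Ar\Lambda$. Finally, $|\psi-\psi_0|(x)\le A/(1+M|x|)$ for $|x|\le1/2$. Summing over the arcs proves the lemma. □

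Define the real array
$$\xi_k(x)=\sum_{m\in\mathcal M}\hat\psi_0(m)(a_k-\rho_m)w_{km}e(mx).$$
The definition of $\rho_m$ gives $\langle\xi(x)\rangle=0$ for all $x$.

LEMMA 3.4. *For any real vector $a$, normalized or not,*
$$|\hat\xi(m)|_2\le A\alpha_m|a|_2,\qquad Q(\xi)\le An\ell^2|a|_2^2,\qquad|\xi|_\infty\le A\ell\Lambda|a|_\infty,\tag{3.7}$$
$$\Big\|\sum a_k(I_k-p_k)-S(\xi)\Big\|_r\le Ar\ell\Lambda|a|_\infty,\tag{3.8}$$
$$\Big\|\sum a_k(I_k-p_k)\Big\|_r\le A\ell\big(\sqrt r\,\omega_N|a|_2+r\Lambda|a|_\infty\big).\tag{3.9}$$

PROOF. We have $|\rho_m|\le|a|_2|w_m|_2/\gamma_m\le|a|_2\sqrt{\lambda_m}$. By (2.1) and (2.2), for every $m$ with $R_m\ne0$,
$$|(a-\rho_m)w_m|_2\le|a|_2\big(|w_m|_\infty+|w_m|_2^2/\gamma_m\big)\le A|m|\alpha_m|a|_2.\tag{3.10}$$
The Cauchy–Schwarz inequality gives
$$\sum_{m\in\mathcal M}(|a|_\infty+|\rho_m|)/|m|\le A\ell\Lambda|a|_\infty.\tag{3.11}$$
These two bounds and (3.4) prove (3.7). In $S(\xi)$ the terms containing $\rho_m$ telescope, so
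$$S(\xi)=\sum_ja_{k_{j+1}}\{\psi_0(C_j)-\psi_0(C_{j+1})\}.$$
Thus (3.8) follows from (2.3) and Lemma 3.3. Lemma 3.1 then gives (3.9). □

We return to the normalized population and put $L=\ell b\Lambda$.

LEMMA 3.5. *We have $\|\sum_j\langle\xi(C_j)\rangle_j\|_r\le Ar\ell L$.*

PROOF. Fix $m\in\mathcal M$ and let $f=\hat\xi(m)$, so that $\langle f\rangle=0$. Fix $K\in\{1,2,4,\dots\}$, and let $j_0\le j\le j_1$ be the block of indices on which $K\le N-j<2K$. Put $\Theta_j=\sum_{s=j_0}^je(mC_s)$. Then
$$\Theta_j=\sum_{s=j_0}^j(1-u_{k_{s+1}m})e(mC_s)+\frac N{R_m}\{e(mC_{j_0})-e(mC_{j+1})\}.$$
Split the sum on the right into its conditional means and its martingale part. By (3.1) and (3.2), its $L^{2r}$ norm is at most $A(\sqrt{rK\lambda_m}+r\lambda_m)$. Since $\lambda_m\le4/\gamma_m$ and $|\Theta_j|\le K$,
$$\Theta^*:=\max_j\|\Theta_j\|_{2r}\le\min\{K,A\sqrt{rK/\gamma_m}+Ar/\gamma_m\}\le A\min\{K,\sqrt{rK/\gamma_m}\}.$$
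Summation by parts gives
$$\sum_{j=j_0}^{j_1}\langle f\rangle_je(mC_j)=\langle f\rangle_{j_1}\Theta_{j_1}+\sum_{j=j_0}^{j_1-1}\frac{f_{k_{j+1}}-\langle f\rangle_j}{N-j-1}\,\Theta_j.$$
The last sum is a martingale. Its differences are at most $2|f|_\infty$, and its conditional variances are at most $\langle|f|^2\rangle_j|\Theta_j|^2/K^2$. By (3.1), (3.2) and Hölder's inequality, the whole expression has $L^r$ norm at most
$$A\Big(\sqrt{\frac rK}\,|f|_2+\frac rK|f|_\infty\Big)\Theta^*+Ar|f|_\infty\le Ar\Big(\frac{|f|_2}{\sqrt{\gamma_m}}+|f|_\infty\Big)\le Ar\,\frac{|a|_\infty+|\rho_m|}{|m|}.$$
The last step uses $|w_m|_2^2\le2\gamma_m$. Sum over the $O(\ell)$ blocks, and then over $m$ using (3.11). □

3.2. *Proof.* By (3.10), $B^2\le AN\sum_{m\ge1}\alpha_m^2\le An$. For $1\le m\le\max\{1,1/(2\kappa p)\}$, we have $|w_{km}|\ge4mp/\kappa$. Since $\sum|a_k-\rho_m|^2\ge N$, each such $m$ contributes at least $cNp^2$ to (1.2). Hence $B^2\ge cn$.

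Define
$$d_j=B^{-1}\{\xi_{k_{j+1}}(C_j)-\langle\xi(C_j)\rangle_j\}.$$
Then $E(d_j\mid\mathcal F_j)=0$ and $|d_j|\le AL/B\le A\delta$. By (3.8) and Lemma 3.5,
$$B\|W-W^*\|_r\le Ar\ell L,\qquad r\ge\ell.\tag{3.12}$$

Put $v(x)=\langle\xi^2(x)\rangle$ and $V_1=\sum_j\langle\xi^2(C_j)\rangle_j$. We compare in turn
$$B^2,\qquad N\hat v(0),\qquad\sum_jv(C_j),\qquad S(\xi^2),\qquad V_1,\qquad B^2V.$$

(i) In case (a), Parseval's identity shows that $N\hat v(0)$ is the part of (1.2) with $m\le M/2$. The remainder is at most $AN/M\le A\Lambda$, by (3.10). In case (b), $N\hat v(0)=B^2$, because $\sum_{h\equiv m\ (\mathrm{mod}\ D)}(2\pi h)^{-2}=|\hat\psi_0(m)|^2$.

(ii) The nonzero frequencies of $v$ lie in $\mathcal M$. If two frequencies add to $m$, one of them has modulus at least $|m|/2$. So (3.7) gives $|\hat v(m)|\le A\ell\alpha_m$. By (3.5),
$$\Big\|\sum_jv(C_j)-N\hat v(0)\Big\|_r\le A\ell(\sqrt{rn\ell}\,\Lambda+r\Lambda^2).$$

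(iii) We have $Q(\xi^2-v)\le|\xi|_\infty^2Q(\xi)\le An\ell^2L^2$. By Lemma 3.1,
$$\Big\|S(\xi^2)-\sum_jv(C_j)\Big\|_r\le A(\sqrt{rn}\,\ell L+rL^2).$$
Since $\sum_jv(C_j)=Q(\xi)$, it follows that $\|S(\xi^2)\|_r\le A(n\ell^2+rL^2)$.

(iv) The difference $S(\xi^2)-V_1$ is a martingale sum whose conditional variances add to at most $AL^2V_1$. By (3.1),
$$\|S(\xi^2)-V_1\|_r\le A(\sqrt r\,L\|V_1\|_r^{1/2}+rL^2).$$
With (iii), this first gives $\|V_1\|_r\le A(n\ell^2+rL^2)$. Substituting back gives the same bound as in (iii).

(v) We have $V_1-B^2V=\sum_j\langle\xi(C_j)\rangle_j^2$. Condition on $C_j$ and use (3.2), or the trivial bound when $r>N-j$. This shows that the $j$th term has $L^r$ norm at most $ArL^2/(N-j)$. Hence $\|V_1-B^2V\|_r\le Ar\ell L^2$.

Together, (i)–(v) give
$$B^2\|V-1\|_r\le A(\sqrt{rn}\,\ell L+r\ell L^2),\qquad r\ge\ell.\tag{3.13}$$
For any $r\ge2$, apply (3.12) and (3.13) with $r\ell$ in place of $r$. Since $\delta=\ell^2L/\omega_N$, Proposition 2.1 follows. □

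**4. Proof of Proposition 2.2.** We use the familiar device of interchanging pairs of units to produce independent signs. The pairs must be placed where an interchange affects the sample. Put $\theta=\min_k\min(p_k,1-p_k)$, so that $p/\kappa\le\theta\le p$. Suppose that the two units following position $j$ are $k$ and $l$.

- If $\{C_j\}\in[1-\theta,1)$ and $p_k+p_l\le1$, then in either order only the first is selected.
- If $\{C_j\}\in[0,\theta)$ and $p_k+p_l>1$, then in either order only the second is selected.

In both situations, interchanging the two units changes $S_n$ by $\pm(a_k-a_l)$.

Let $a^*$ be a median of the population. Since $\sum(a_k-a^*)^2\ge N$, we may assume, changing the sign of $a$ if necessary, that $\sum(a_k-a^*)_+^2\ge N/2$. Let $p^*$ be a median of the $p_l$ over the units with $a_l\le a^*$. One of the classes $\{k:p_k+p^*\le1\}$ and $\{k:p_k+p^*>1\}$ carries at least half of $\sum(a_k-a^*)_+^2$. Let $f_k=(a_k-a^*)_+^2$ on that class and $f_k=0$ elsewhere. For the first class, take
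$$J=[1-\theta,1),\qquad\mathcal L=\{l:a_l\le a^*,\ p_l\le p^*\}.$$
For the second, take $J=[0,\theta)$ and $\mathcal L=\{l:a_l\le a^*,\ p_l\ge p^*\}$. In either case
$$0\le f_k\le4b^2,\qquad\langle f\rangle\ge1/4,\qquad|\mathcal L|\ge N/4,\qquad f=0\text{ on }\mathcal L.$$
If $\{C_j\}\in J$ and $k_{j+2}\in\mathcal L$, then interchanging $k_{j+1}$ and $k_{j+2}$ changes $S_n$ by at least $f_{k_{j+1}}^{1/2}$ in modulus.

Scan the list, starting at $j=0$. If $\{C_j\}\in J$ and $j\le N-2$, mark the pair of positions $(j+1,j+2)$ and move to $j+2$. Otherwise move to $j+1$. An interchange within a marked pair alters only $C_{j+1}$, which the scan does not inspect. Let $\mathcal H$ record $U$ and the list up to these interchanges. Given $\mathcal H$, the orders within the marked pairs are independent and uniform. Thus
$$S_n=S'+\tfrac12\sum_s\epsilon_s\beta_s,$$
where the $\epsilon_s$ are conditionally independent symmetric signs, $S'$ and the $\beta_s$ are $\mathcal H$-measurable, and $0\le\beta_s\le2b$.

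For real $|u|,|v|\le1$, we have $|\cosh(u+iv)|\le e^{-cv^2}\cosh u$. Since $b/B\le\delta$,
$$|E(e^{(y+it)W}\mid\mathcal H)|\le E(e^{yW}\mid\mathcal H)\exp\Big\{-ct^2\sum_s\beta_s^2/n\Big\}.$$
It remains to prove that $\mathcal E=\{\sum_s\beta_s^2<cn\}$ has probability at most $Ae^{-c/\delta^2}$.

First we count visits to $J$. Writing $J=[z,z+\theta)$, we have
$$1_J(x)-\theta=\psi(x-z-\theta)-\psi(x-z).$$
The same difference formed with $\psi_0$ has Fourier coefficients $O(\alpha_m)$. By Lemmas 3.2 and 3.3,
$$\Big\|\sum_j1_J(C_j)-N\theta\Big\|_r\le A(\sqrt{rn\ell}\,\Lambda+r\ell\Lambda^2).$$
Take $r=cn/(\ell\Lambda^2)$, which is at least $\max(\ell,c\delta^{-2})$. By Markov's inequality, there are at least $n/(2\kappa)$ visits, except with probability $e^{-r}$.

Let $K=\lfloor N/(8\kappa^2)\rfloor$. Each integer translate of $J$ contains at most one $C_j$. So at most $\kappa pK+2$ visits occur after time $N-K$. The scan skips a visit only when it has marked a pair at the preceding time. Hence, outside the same exceptional event, at least $n/(8\kappa)$ pairs are marked at times $j\le N-K$.

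For a random variable $0\le Y\le1$,
$$Ee^{-Y}\le e^{-EY/2}.\tag{4.1}$$
Combine this with Theorem 4 of [7]. Except with probability $2e^{-cK/b^2}$, the last $K$ units have $f$-sum at least $K/16$ and include at least $K/16$ members of $\mathcal L$.

For a pair marked at time $j$, put $Y_j=f_{k_{j+1}}1_{\mathcal L}(k_{j+2})/(4b^2)$. On the event just described, $E(Y_j\mid\mathcal F_j)\ge c/b^2$ for all marking times $j\le N-K$. Thus, outside the two exceptional events, these conditional means have sum at least $c_1n/b^2$, for some $c_1=c_1(\kappa)>0$.

The marking times are stopping times at least two apart. So (4.1) gives
$$E\exp\Big\{\sum_{j\text{ marking}}\big(\tfrac12E(Y_j\mid\mathcal F_j)-Y_j\big)\Big\}\le1.$$
Excluding a further event of probability at most $e^{-c_1n/(4b^2)}$, we obtain
$$\sum_s\beta_s^2\ge4b^2\sum_{j\text{ marking}}Y_j\ge c_1n.$$
Since $n/b^2\ge\delta^{-2}$, this proves Proposition 2.2. □

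**5. Proof of Proposition 2.3.** Here $p$ is again arbitrary. Put $G_m=\sum a_kw_{km}=\rho_mR_m$. From $|w_{km}|^2=2\operatorname{Re}w_{km}$, we get
$$\sum|a_k-\rho_m|^2|w_{km}|^2=\sum a_k^2|w_{km}|^2-2\operatorname{Re}(G_m^2/R_m).$$
Also $\sum_{m\ge1}|w_{km}|^2/(2\pi^2m^2)=p_k(1-p_k)$, and $|G_m^2/R_m|\le AN$ by (2.1). Therefore
$$B^2=\sum p_k(1-p_k)a_k^2-\sum_{m=1}^M\frac1{\pi^2m^2}\operatorname{Re}\frac{G_m^2}{R_m}+O(\Lambda).\tag{5.1}$$

Inequality (3.9) is unchanged on passing to the complementary design, and it extends to complex vectors. Put $\epsilon=\ell\sqrt r/\omega_N$. For $\ell\le r\le\delta^{-2}$ we have $r\Lambda\le\sqrt r\,\omega_N/b$. Hence, for every vector $f$,
$$\Big\|\sum f_k(I_k-p_k)\Big\|_{2r}\le A\epsilon\,\omega_N^2\,(|f|_2+|f|_\infty/b).\tag{5.2}$$
Taking $f=a$ gives $\|\bar X\|_{2r}\le A\epsilon$. Next take $f_k=(1-p_k)a_k^2$. Since $\sum I_k(1-p_k)\le\kappa\omega_N^2$ and $|(a_k-\bar X)^2-a_k^2|\le6b|\bar X|$, we obtain
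$$\Big\|\sum I_k(1-p_k)(a_k-\bar X)^2-\sum p_k(1-p_k)a_k^2\Big\|_r\le A\epsilon b\,\omega_N^2.\tag{5.3}$$

Now take $f_k=a_kw_{km}/p_k$ in (5.2). As $|\sum I_kw_{km}/p_k|\le\kappa N|w_m|_\infty$, it follows that
$$\|\hat G_m-G_m\|_{2r}\le A\epsilon N|w_m|_\infty.$$
Use $|\rho_m|\le A\sqrt{\lambda_m}$, $|w_m|_\infty\le\gamma_m\lambda_m$ and $N|w_m|_\infty\le Am\omega_N^2$ to get
$$\Big\|\frac{\hat G_m^2-G_m^2}{R_m}\Big\|_r\le2|\rho_m|\,\|\hat G_m-G_m\|_r+\frac{\|\hat G_m-G_m\|_{2r}^2}{|R_m|}\le Am\omega_N^2\big(\epsilon\sqrt{\lambda_m}+\epsilon^2\lambda_m\big).$$
Divide by $m^2$ and sum over $m\le M$. With (5.1), (5.3) and $B\ge c\omega_N$, this yields
$$\|\hat B^2/B^2-1\|_r\le A\big(\epsilon b+\epsilon\sqrt\ell\,\Lambda+\epsilon^2\Lambda^2+\Lambda/\omega_N^2\big)\le A\sqrt r\,\delta.$$
This is Proposition 2.3. □
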